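# Existence of Solutions with Nested Level Curves for Grad's Adiabatic Equation in Convex Plane Domains.

Claude

*Autonomous unpublished manuscript*

## 1. – Introduction.

We prove (Theorem 1 in Sect. 2) that Grad's equation of adiabatic plasma equilibrium has a solution with smooth nested level curves in every bounded convex domain of the plane. The adiabatic profile is any smooth positive function, and the exponent is any $\gamma\ge1$ (Example 1 in Sect. 6). The solution is $C^1$, and outside a single point, the magnetic axis, it is $C^\infty$ and has no critical point. Thus it has neither islands nor current sheets. The same argument gives steady Euler flows, with the same regularity, whose streamlines enclose prescribed areas (Example 2 in Sect. 6).

Our starting point is Example 1 of Vescan [19]. It concerns the quasi-variational inequalities of Mossino [16], in which the unknown $u$ enters through the measure of its own level sets. They are simplified forms of the equation of Grad, Hu and Stevens [8],

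$$-\Delta u=\mu'(u)\,|u^{*\prime}|^{\gamma}+\gamma\,\mu(u)\,|u^{*\prime}|^{\gamma-2}\,u^{*\prime\prime}.\tag{G}$$

Here $u^*$ is the decreasing rearrangement of $u$, and its derivatives are taken at $|\{u>u(x)\}|$. The nonlocal term has the same order as the Laplacian, so the compactness used in [16], [19] is lost.

The simplified equations are by now well developed (Mossino-Temam [17], Caffarelli-Farah-Restrepo [3]). For (G) itself, the programme begun by Laurence and Stredulinsky [13] led to minimizers with gradient bounds in the plane, and [3] lists the regularity theory as open. Smooth flows with prescribed areas were constructed by Wirosoetisno-Vanneste [20] and Constantin-Drivas-Ginsberg [4] as small deformations of a known flow. Theorem 1 needs no smallness and no symmetry.

We approximate (G) by equations of Mossino's type and solve these by degree theory among functions with one critical point. The main step (Lemma 2 in Sect. 3) uses a balance of forces to prevent the level curves from folding in a convex domain.

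We shall work with the following

**DEFINITION.** An *oval* is a bounded convex plane domain with $C^\infty$ boundary of positive curvature. A function $u\in C^2(\bar\Omega)$ on an oval is *nested* if $u>0$ in $\Omega$, $u=0$ on $\partial\Omega$, and $u$ has exactly one critical point $x_*$ in $\bar\Omega$, which is nondegenerate. It is a *nested solution* if moreover $u\in C^\infty(\bar\Omega)$ and $-\Delta u=F(u)$ with $F\in C^\infty[0,m]$, where $m=\max u$.

**REMARKS.** 1) The level sets $\Gamma_t=\{u=t\}$, $0\le t<m$, of a nested function are Jordan curves. We orient them counterclockwise and write

$$\nabla u=-q\nu,\qquad q=|\nabla u|,\qquad \nu=(\cos\theta,\sin\theta),\qquad \tau=(-\sin\theta,\cos\theta).$$

We put $V(t)=|\{u>t\}|$ and, integrating over $\Gamma_t$,

$$L=\oint d\ell,\quad I=\oint q\,d\ell,\quad T=\oint q^{-1}d\ell=-V',\quad A=\oint q^{-3}d\ell,\quad Q=\oint q^{-2}d\theta .$$

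Hölder's inequality gives $T^2\le AI$ and $T^3\le AL^2$.

2) For a nested solution, the equation and the identity $\operatorname{curl}\nabla u=0$ read

$$q_\nu+q\theta_\tau=F(u),\qquad q_\tau=q\theta_\nu .\tag{1}$$

Since $\frac d{dt}\oint f\,d\ell=-\oint q^{-1}(f_\nu+f\theta_\tau)\,d\ell$, we obtain

$$I'=-FT,\qquad L'=-\oint q^{-1}d\theta,\qquad T'=FA-2Q.\tag{2}$$

## 2. – The existence theorem.

**THEOREM 1.** *Let $\Omega\subset\mathbb R^2$ be bounded, open and convex. Let $J=\mathbb R$ or $J=(0,\infty)$, and let $S(t,p)$ be a positive $C^\infty$ function on $[0,1]\times J$ such that:*

(H1) *$S_p\le0$ and $|S_t|\le C_0S$ for some constant $C_0$.*

(H2) *$\int_0^1S(t,p_0)\,dt=|\Omega|$ for some $p_0\in J$.*

(H3) *$\int_{p_0}^\infty S(0,p)\,dp=\infty$. If $J=(0,\infty)$, also $S(0,p)\to\infty$ as $p\downarrow0$.*

*Then there exist a point $x_*\in\Omega$, a Lipschitz function $u$ on $\bar\Omega$ of class $C^1(\Omega)\cap C^\infty(\Omega\setminus\{x_*\})$, and $p\in C^\infty((0,1);J)\cap W^{1,1}(0,1)$ such that*

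$$-\Delta u=p'(u),\qquad -\frac d{dt}|\{u>t\}|=S(t,p(t))\quad(0<t<1),\qquad u|_{\partial\Omega}=0,\qquad u(x_*)=1.$$

*The first equation holds classically off $x_*$ and in distributions on $\Omega$, with $p'(u)\in L^1(\Omega)$. In $\Omega\setminus\{x_*\}$ one has $0<u<1$ and $\nabla u\ne0$, and each $\Gamma_t$, $0<t<1$, is a smooth Jordan curve.*

*If $\Omega$ is an oval, then in addition $u\in C^\infty(\bar\Omega\setminus\{x_*\})$, $p\in C^\infty([0,1);J)$ and $\nabla u\ne0$ on $\partial\Omega$.*

**REMARKS.** No sign is imposed on the current $p'$. We do not assert that the solution is unique, that it minimizes the energy, or that it is more than $C^1$ at $x_*$.

Besides standard elliptic theory [7] and the Leray-Schauder degree, we use the following known facts.

(i) Let $v\not\equiv0$ solve $\Delta v+a\cdot\nabla v+bv=0$, with bounded coefficients, in a plane domain. Near any zero, taken as origin, $v=P+o(r^n)$ and $\nabla v=\nabla P+o(r^{n-1})$, where $P\neq0$ is a homogeneous harmonic polynomial of degree $n$ (Hartman-Wintner [12]).

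(ii) Smooth functions of two variables with uniformly bounded Dirichlet integrals and without local extrema are locally equicontinuous (the Courant-Lebesgue lemma).

(iii) A locally uniform limit of quasiconformal homeomorphisms with bounded dilatation is constant or a homeomorphism [15].

(iv) On an oval, the solution of $-\Delta u=1$, $u|_{\partial\Omega}=0$ is nested [2].

(v) For each oval there are $c>0$ and a neighbourhood of the boundary in which $-\mathbf n\cdot\nabla u\ge c|\nabla u|$ for every positive solution of $-\Delta u=F(u)$, $u|_{\partial\Omega}=0$, whatever the Lipschitz function $F$. Here $\mathbf n$ is the outer normal at the nearest boundary point (moving planes [6], [5]).

The proof occupies Sections 3 to 5. The letters $c,C$ denote positive constants which may change from line to line.

## 3. – Nested solutions and their limits.

For a nested solution put

$$G(t)=\int_t^mF,\qquad W=G(u)-\tfrac12q^2 .$$

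Up to sign, $W$ is the classical $P$-function [18]. By (1),

$$W_\nu=q^2\theta_\tau,\qquad W_\tau=-q^2\theta_\nu .\tag{3}$$

Hence $\operatorname{div}(q^2\nabla\theta)=0$, an equation exploited by Hamel and Nadirashvili [11], and the map $(W,\theta)$ has Jacobian $q^2|\nabla\theta|^2$. Degree arguments related to the next one appear in [2], [10].

**LEMMA 1.** *Let $u$ be a nested solution, and let $w(\theta)$ be the value of $W$ at the point of $\partial\Omega$ with normal angle $\theta$. Then $(W,\theta)$ is a diffeomorphism of $\bar\Omega\setminus\{x_*\}$ onto $\{(s,\theta):0<s\le w(\theta),\ \theta\in\mathbb R/2\pi\mathbb Z\}$. Moreover:*

(a) *For $t<m$ one has $0\le W\le\max_{\Gamma_t}W<G(t)$ on $\{u\ge t\}$. Also $q^2\le2G(u)$ and $\int q^2|\nabla\theta|^2=\int q^{-2}|\nabla W|^2\le2\pi G(0)$.*

(b) *$Q(t)>0$ and $L(t)\le L(0)$.*

(c) *Let $U(s,\theta)$ be $u$ in the new coordinates, extended by $0$ for $s>w(\theta)$. Then $\iint U_s^2\,ds\,d\theta\le|\Omega|$. For $s>0$ and $t\in[0,m]$, the function*

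$$H(\theta)=\int_{U(s,\theta)}^t\sqrt{2(G(t')-s)_+}\,dt'$$

*satisfies*

$$\int_0^{2\pi}H\,\nu\,d\theta+\int_{\partial\Omega}(s-W)_+\,\nu\,d\ell=0.\tag{4}$$

**PROOF.** By (i) and (3), the map $e^{W+i\theta}$ is open and discrete in $\Omega\setminus\{x_*\}$. Its local degree is at least $1$, and equals $1$ only where $\nabla\theta\neq0$. The angle $\theta$ increases strictly by $2\pi$ along $\partial\Omega$. It has degree one around $x_*$, where $W=0$.

So for $s\ne0,w(\theta)$, the local degrees over the value $e^{s+i\theta}$ add up to $1_{\{s<w(\theta)\}}-1_{\{s<0\}}$. The image is open, so it is $\{0<s<w(\theta)\}$, covered once with nonzero Jacobian. On $\partial\Omega$ both $\theta_\tau$ and $W_\nu$ are positive, so $w>0$ and the Jacobian is nonzero there too. This proves the first assertion, and (a) follows.

For (b), let $f(s)=(2G(t)-2s)^{-j/2}$ with $j=1,2$. By (a) and Stokes' formula,

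$$\oint_{\Gamma_t}q^{-j}d\theta=2\pi f(0)+\int_{\{u>t\}}f'(W)\,q^2|\nabla\theta|^2dx>0 .$$

Thus $Q>0$, and $L'<0$ by (2).

For (c), let $x(s,\theta)$ be the point with coordinates $(\min\{s,w(\theta)\},\theta)$. For $s<w(\theta)$ we have $|x_s|=(q^2|\nabla\theta|)^{-1}$. So $U_s^2$ is at most the reciprocal of the Jacobian, which gives the first inequality.

Next, $\nabla W=(\Delta u\,\mathrm{Id}-D^2u)\nabla u$. This says that

$$\text{the forms }\ W\,dx_i+u_{x_i}\,du,\quad i=1,2,\quad\text{are closed in }\Omega.\tag{5}$$

Integrate $(W-s)\,dx+\nabla u\,du$ along the closed Lipschitz curve $\theta\mapsto x(s,\theta)$. The first term gives $-\int_{\partial\Omega}(s-W)_+\tau\,d\ell$. The second equals $\nu\,dH$ almost everywhere, and gives $-\int H\tau\,d\theta$. A rotation by a right angle yields (4). ∎

Consider now ovals $\Omega_k$ converging in the Hausdorff sense to a bounded convex domain $\Omega$, and nested solutions $u_k$ on them with

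$$F_k\ge-C,\qquad G_k\le C,\qquad m_k\to m>0 .\tag{6}$$

By Lemma 1, the $u_k$, extended by zero, are uniformly Lipschitz, and $\int|\nabla W_k|^2\le C$. Using Helly's theorem and (ii), we pass to a subsequence such that:

- $u_k\to u$ uniformly, and the critical points tend to some $x_*\in\Omega$;
- $G_k\to G$ pointwise on $(0,m)$, with $G(t)-Ct$ nonincreasing;
- $W_k\to W$ locally uniformly in $\Omega\setminus\{x_*\}$.

The function $W$ extends continuously to $x_*$. Indeed its maximum on $\partial B_r(x_*)$ is monotone in $r$. Its oscillation on these circles tends to zero along a sequence of radii, because $W\in H^1$. Finally, it obeys the maximum and minimum principles in the annuli between them.

We call $x_0\in\Omega\setminus\{x_*\}$ a *fold* if, along some subsequence, there are radii $r_k\to0$ such that $\theta_k(B_{r_k}(x_0))$ contains an arc of length $\pi-o(1)$. If $x_0$ is not a fold, there are $r,c>0$ and unit vectors $e_k$ such that

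$$e_k\cdot\nu_k\ge c\quad\text{on }B_r(x_0)\text{ for all large }k.\tag{7}$$

**LEMMA 2.** *Assume (6) and the convergences above. Let $x_0$ be a fold with $t_0=u(x_0)>0$. Then $W\ge W(x_0)$ in $\Omega\cap\{u<t_0\}$. If $t_0<m$, then also $W\ge G(t_0+)$ on $\{u=t_0\}$.*

**PROOF.** Put $s_0=W(x_0)$ and $B_k=B_{r_k}(x_0)$. We pass to subsequences freely. Two observations apply to any point $x\ne x_*$ such that $q_k\ge c$ on a fixed disc about $x$.

(α) The $\theta_k$ are equicontinuous near $x$, by Lemma 1(a) and (ii).

(β) In every neighbourhood of $x$, $u$ takes values above and below $u(x)$. To see this, follow the gradient lines of $u_k$.

*First, we choose $t_k\to t_0$ and $s_k\to s_0$ with $s_k\ge\sup_{B_k}W_k$ and $U_k(s_k,\cdot)\le t_k$.* If $t_0=m$, take $t_k=m_k$ and $s_k=\sup_{B_k}W_k$. If $t_0<m$, then by (α) there are $y_k\to x_0$ with $q_k(y_k)\to0$. Put $t_k=u_k(y_k)$, so that $G_k(t_k)\to s_0$, and

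$$s_k=\max\{G_k(t_k),\ \sup\nolimits_{B_k}W_k\}.$$

Lemma 1(a) gives $U_k(s_k,\cdot)\le t_k$. Since $G_k'\le C$, we also get $G(t_0+)\le s_0$ in this case.

*Next, the functions $H_k\ge0$ associated with $s_k,t_k$ tend to zero in $L^1$.* They are uniformly bounded. By (4), the nonnegative measures

$$\lambda_k=H_k\,d\theta+(s_k-w_k)_+\,d\ell$$

on the circle have bounded mass and satisfy $\int\nu\,d\lambda_k=0$. Let $\Lambda_k\subset\theta_k(B_k)$ be an arc of length $\pi-o(1)$ and midpoint $\alpha_k$.

For $\theta\in\Lambda_k$ there is $s\in[s_k-o(1),s_k]$ with $s<w_k(\theta)$ and $U_k(s,\theta)=t_k+o(1)$, uniformly in $\theta$. Hence $(s_k-w_k)_+=o(1)$ on $\Lambda_k$. By the bound on $\iint U_s^2$ and Schwarz's inequality, also $\int_{\Lambda_k}|U_k(s_k,\theta)-t_k|\,d\theta\to0$. Thus $\lambda_k(\Lambda_k)\to0$.

It follows that the positive part of $\cos(\theta-\alpha_k)$ has $\lambda_k$-integral $o(1)$. The balance $\int\nu\,d\lambda_k=0$ gives the same for the negative part. As $H_k$ is bounded,

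$$\int_0^{2\pi}H_k\,d\theta\to0 .\tag{8}$$

*Now suppose that $u(x_1)<t_0$ and $W(x_1)<s_0$ for some $x_1\in\Omega$.* By Lemma 1(a),

$$G_k(t)>\max_{\{u_k=t\}}W_k\ge W_k(x_0)\qquad\text{for }t\le u_k(x_0).$$

So $G\ge s_0$ on $(0,t_0)$, and $q_k\ge c$ near $x_1$. By (β) there is an open interval $Y\subset(0,t_0)$ such that, for $t\in Y$ and large $k$, the curve $\{u_k=t\}$ contains a point where $W_k\le s_0-c$.

This curve is connected, stays in a compact subset of $\Omega\setminus\{x_*\}$, and also contains a point where $W_k\ge s_0-o(1)$. Therefore $W$ takes on $\{u=t\}$ all values slightly below $s_0$. So for each $t\in Y$ there is a point $z(t)$ in the closure of $\{W<s_0\}$ with $u(z(t))=t$ and $W(z(t))=s_0$.

Assume that $G>s_0$ somewhere in $Y$. Since $G_k'\le C$, we have $G_k\ge s_0+c$ on a fixed neighbourhood of some $t\in Y$. On a small disc about $z(t)$ we then have $c\le q_k\le C$. There the injective maps $(W_k,\theta_k)$ are quasiconformal with bounded dilatation, by (3). By (α) a subsequence converges, and the limit is not constant. By (iii) it is a homeomorphism, so the images of the disc contain a fixed rectangle centred on the line $s=s_0$. Then $H_k\ge c$ on a fixed arc, contrary to (8).

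Otherwise $G\equiv s_0$ on $Y$, and $G_k\to s_0$ locally uniformly there. In complex notation, the bounded functions $\varphi_k=(\partial_zu_k)^2$ satisfy

$$\partial_{\bar z}\varphi_k=\tfrac12\partial_z\big(G_k(u_k)-s_0\big).$$

Since $\partial_{\bar z}^{-1}\partial_z$ is bounded on $L^2$, a subsequence converges in $L^2_{loc}(u^{-1}(Y))$ to a holomorphic $\varphi$, and $2|\varphi|=s_0-W$. Each $z(t)$ is a zero near which $\varphi\not\equiv0$. This gives uncountably many isolated zeros, which is impossible. The first assertion is proved.

Finally, let $t_0<m$, $u(x_1)=t_0$ and $W(x_1)<G(t_0+)$. Since $G_k'\le C$, we have $q_k\ge c$ near $x_1$. By (β) there are points with $u<t_0$ and $W<G(t_0+)\le s_0$, contrary to the first assertion. ∎

## 4. – Approximation by equations of Mossino's type.

In this section $\Omega$ is an oval, (H1)-(H3) hold, and $0<\varepsilon<\frac12\min\{1,|\Omega|\}$.

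Choose a smooth convex function $\beta$ on $[0,|\Omega|]$ with $\beta=0$ on $[0,\varepsilon/2]$, $\beta'$ equal to a constant $b$ on $[\varepsilon,|\Omega|]$, and $\beta(|\Omega|)=|\Omega|$. Then $1\le b\le2$, $b\to1$ as $\varepsilon\to0$, and $|\beta(V)-V|\le\varepsilon$.

Choose also smooth nondecreasing functions $\chi_\varepsilon:\mathbb R\to J$ with relatively compact range in $J$ and $\chi_\varepsilon(p)\le p$ for $p\ge p_0$. We require $\chi_\varepsilon$ to be the identity on intervals about $p_0$ which exhaust $J$ as $\varepsilon\to0$. Put

$$S_\varepsilon(t,p)=S(t,\chi_\varepsilon(p))\,\big(1-\varepsilon\tanh(p-p_0)\big).$$

This function is bounded, strictly decreasing in $p$, and satisfies (H1), (H2).

For a nested $u$ with $m<1$, let $\tilde T=\beta'(V)T$, extended by zero to $[0,1]$. Its integral is $|\Omega|$. The Neumann problem

$$\varepsilon p''=\tilde T-S_\varepsilon(t,p)\ \text{ on }[0,1],\qquad p'(0)=p'(1)=0\tag{9}$$

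has a unique solution $p=p[u]$. Indeed (9) is the Euler equation of a strictly convex functional. This functional is coercive because $\int S_\varepsilon(t,p_0+1)\,dt<|\Omega|<\int S_\varepsilon(t,p_0-1)\,dt$.

Writing $\bar S(t)=S_\varepsilon(t,p(t))$, we have

$$\varepsilon p'(t)=\int_t^1\bar S-\beta(V(t)),\qquad\int_0^1\bar S=|\Omega| .\tag{10}$$

In particular $|\varepsilon p'|\le|\Omega|$, and $p$ takes the value $p_0$. The equation $-\Delta u=p'(u)$ becomes

$$-\varepsilon\Delta u+\beta\big(|\{u>u(x)\}|\big)=\int_{u(x)}^1\bar S .$$

Its nonlocal term is of the kind met in [16], [19], with monotonicity opposite to that of [19, Example 1].

**LEMMA 3.** *There is a nested solution with $m<1$ and $F=p[u]'$.*

**PROOF.** Let $E=\{u\in C^{2,1/2}(\bar\Omega):u|_{\partial\Omega}=0\}$, and let $N\subset E$ be the open set of nested functions with $m<1$. For $\sigma\in[0,1]$ and $u\in N$ put

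$$R_\sigma u=(-\Delta)^{-1}F(u),\qquad F(t)=\sigma\,p[u]'(t)+(1-\sigma)\,\delta\,(1-t).$$

Here $\delta>0$ is so small that $R_0$ is an affine contraction of $E$ whose fixed point lies in $N$. This is possible by (iv), and the fixed point has index $1$.

The map $(\sigma,u)\mapsto F(u)$ is continuous into $C^1(\bar\Omega)$, so $R$ is continuous and locally compact. Fixed points are smooth, since $u\in C^{j,1/2}$ implies $F\in C^{j,1/2}$. It suffices to show that the fixed points, for all $\sigma$, form a compact subset of $N$. Homotopy invariance of the degree on a small neighbourhood of that set then gives a fixed point of $R_1$.

Let $u_k=R_{\sigma_k}u_k$. With constants depending on $\varepsilon$,

$$|F_k|\le C,\qquad-C\le F_k'\le C(1+\tilde T_k),\qquad-Ct\le F_k(t)\le C(1-t).$$

Along a subsequence, $u_k\to u$ in $C^1(\bar\Omega)$ and weakly in every $W^{2,r}$, $r<\infty$. Also $F_k\to F$ pointwise, with $F+Ct$ nondecreasing. Almost everywhere on each level set $\Delta u=0$, and off the countably many levels where $F$ jumps, $-\Delta u=F(u)$.

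We have $u\not\equiv0$. Otherwise $I_k(0)\to0$, whereas (10) would give

$$I_k(0)=\int_\Omega F_k(u_k)=\frac{\sigma_k}\varepsilon\int_0^{|\Omega|}(|\Omega|-\beta)+(1-\sigma_k)\,\delta\,|\Omega|+o(1)\ge c .$$

Since $\Delta u\le Cu$, it follows that $u>0$ in $\Omega$ and $\nabla u\ne0$ on $\partial\Omega$. Moreover (6) holds, and we may assume the convergences listed after it.

*The top level.* If $F(m-)\le0$, then $\Delta(m-u)\le C(m-u)$, against the strong maximum principle. So for some $h>0$ and large $k$ we have $F_k\ge c$ on $[m-h,m_k]$. Hence $m<1$ and $|\{u=m\}|=0$. Decreasing $h$, we may assume that $\tilde T_k=0$ on $[m-h,1]$.

*The other levels.* Suppose that $Z=\{u=t_0,\ \nabla u=0\}$ is nonempty for some $t_0\in(0,m)$. If $x_0\in Z$ is not a fold, the functions $v_k=-e_k\cdot\nabla u_k$ given by (7) satisfy $v_k\ge cq_k$ and $\Delta v_k\le Cv_k$. Any limit of them vanishes at $x_0$, hence near $x_0$, so $x_0$ is interior to $Z$. The set $Z$ cannot be both open and closed in $\Omega$, so it contains a fold.

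By Lemma 2, $\nabla u=0$ on all of $\{u=t_0\}$. Thus $(u-t_0)_+$ and $(t_0-u)_+$ belong to $W^{2,r}$. The first satisfies $\Delta f\le Cf$ if $F(t_0)\ge0$, and the second does if $F(t_0)<0$. Either case contradicts the strong maximum principle.

So $\nabla u\ne0$ where $u<m$. Consequently $\tilde T_k$ and $F_k'$ are bounded, and $u_k\to u$ in $E$.

*Nondegeneracy* (compare [9]). Take $x_*$ as origin, and note that $W\ge0=W(0)$. If $D^2u(0)$ is singular, we may assume that $u_{11}(0)=u_{12}(0)=0$ and $u_{22}(0)=-F(m)<0$. By (i), $u_1=P+o(r^n)$ with $n\ge2$. With $\phi$ the polar angle, the formula for $\nabla W$ gives

$$x\cdot\nabla W=-F(m)\,(x_1P-x_2\,\partial_\phi P)+o(r^{n+1}).$$

The bracket is not identically zero, and has mean zero on circles because $n\ge2$. So $W<0$ on some ray near the origin, a contradiction.

Thus $x_*$ is a nondegenerate maximum. The sets $\{u_k>t\}$ are connected, so it is the only point where $u=m$. Hence $u\in N$. ∎

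**LEMMA 4.** *The solutions of Lemma 3 satisfy*

$$|p|\le C,\qquad F\ge-C,\qquad F_-\tilde T\le C,\qquad\int_0^1|F|\,\bar S\le C,\tag{11}$$

$$c\le\bar S(t)\le C/t,\qquad\Big|V(t)-\int_t^1\bar S\Big|\le C\sqrt\varepsilon .\tag{12}$$

*The constants depend only on $S$, $p_0$, an upper bound for the perimeter of $\Omega$ and a lower bound for its inradius.*

**PROOF.** We have $\varepsilon F'=\tilde T-\bar S$ and $F(0)=F(1)=0$. On the final interval where $\tilde T=0$, $F$ is positive except at $1$. Let $(t_1,t_2)$ be a component of $\{F<0\}$. On it, by (2), Lemma 1(b), the convexity of $\beta$ and (H1),

$$(\log\tilde T)'\le FA/T<0,\qquad(\log\bar S)'\ge-C_0 .\tag{13}$$

Also $F'(t_1)\le0\le F'(t_2)$, so

$$\bar S(t_2)\le\tilde T(t_2)\le\tilde T(t_1)\le\bar S(t_1)\le e^{C_0(t_2-t_1)}\bar S(t_2).\tag{14}$$

Hence all values of $\tilde T$ and $\bar S$ on $[t_1,t_2]$ are comparable, with a constant depending only on $C_0$.

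Where $F\ge0$ we have $(\log\bar S)'\le C_0$, and across a whole component $\bar S$ does not increase. So $\bar S(t)\le C\bar S(t')$ for $t'<t$, and (10) gives $\bar S(t)\le C/t$.

On $(t_1,t_2)$ we have $I'/I=|F|T/I\le|F|A/T$. By (13) and (14), $\log(I(t_2)/I(t_1))\le C_0(t_2-t_1)$. Summing over the components gives $I\le e^{C_0}I(0)$ and $\int F_-T\le CI(0)$. Since $\int_0^mFT=I(0)$ and $\int F\bar S=\int F\tilde T$, we deduce

$$\int_0^m|F|\,T+\int_0^1|F|\,\bar S\le CI(0).\tag{15}$$

Let $\omega=S_\varepsilon(0,\cdot)$. It is decreasing, and $\omega(p)$ is comparable to $\bar S$. By (15),

$$\int_{\min p}^{\max p}\omega\le CI(0),\qquad\text{hence}\qquad(p-\min p)\,\bar S\le CI(0).\tag{16}$$

Multiplying (9) by $p-\min p$ and integrating, we get $\int(p-\min p)\tilde T\le CI(0)$. Now $T\le\tilde T$ where $V\ge\varepsilon$. The remaining levels occupy area $\varepsilon$, and $\varepsilon\operatorname{osc}p\le|\Omega|$. Put the origin at the centre of a largest inscribed disc. The Rellich-Pohozaev identity then gives

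$$I(0)^2\le C\int_{\partial\Omega}q^2\,x\cdot\nu\,d\ell=4C\int_\Omega\big(p(u)-p(0)\big)\,dx\le C'\big(I(0)+1\big).$$

So $I(0)\le C$.

We have $\omega(p)\ge\frac12S(0,p)$ for $p\ge p_0$, and $\omega(p)\ge S(0,p_0)$ for $p\le p_0$. As $p$ takes the value $p_0$, (16) and (H3) give $|p|\le C$. Hence $\bar S\ge c$.

At a minimum point of $F$ in $(t_1,t_2)$ we have $\tilde T=\bar S$ and $\tilde T'\ge\bar S'$. There, by (13) and Lemma 1(b),

$$|F|\le C_0T/A\le C_0L^2/T^2\le C/\tilde T^2 .$$

By comparability, $|F|\le C/\tilde T^2$ and $\tilde T\ge c$ on the whole component. This proves (11).

Finally $\frac\varepsilon2F(t)^2=\int_0^tF(\tilde T-\bar S)\le C$, and (10) gives the last part of (12). ∎

## 5. – Proof of Theorem 1.

Take ovals $\Omega_k\to\Omega$ of area $|\Omega|$, numbers $\varepsilon_k\to0$, and the solutions $(u_k,p_k)$ of Lemma 3. If $\Omega$ is an oval, take $\Omega_k=\Omega$ and $D=[0,1)$. Otherwise put $D=(0,1)$.

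By Lemma 4, (6) holds with $m=1$, and we pass to limits $u,G,W,x_*$ as in Sect. 3. By (12), the distribution function of $u$ is locally Lipschitz on $(0,1]$, with

$$c\le-V'(t)\le C/t,\qquad|\{u=t\}|=0\quad(0<t\le1).\tag{17}$$

*Step 1: $u>0$ in $\Omega$.* Let $0\le\zeta\in C_c^\infty(\Omega)$ and $t\le\frac12$. We test the identity

$$-\Delta\min\{u_k,t\}=F_k(u_k)1_{\{u_k<t\}}+q_k\,d\ell|_{\Gamma_t}$$

with $\zeta$. The third bound in (11) gives $\oint_{\Gamma_t}\zeta q_k\,d\ell\le Ct$.

Suppose $u(x_0)=0$ with $x_0\in\Omega$, and take $\zeta=1$ near the segment $[x_0,x_*]$. For $u_k(x_0)<t\le\frac12$, the curve $\Gamma_t$ meets this segment and encloses a fixed disc. So it has length at least $c$ in $\{\zeta=1\}$. Schwarz's inequality gives $T_k(t)\ge c/t$, which contradicts $\int T_k=|\Omega|$ for large $k$.

*Step 2: there is no fold in $\{0<u<1\}$.* Suppose there is one at level $t_0$. By Lemma 2, $W\ge G(t_0+)$ on that level. Since $W$ is continuous and $G_k'\le C$, for each $\delta>0$ there is $h>0$ such that $q_k\le\delta$ on $\{t_0+h\le u_k\le t_0+2h\}$ for large $k$. Then $T_k\ge c/\delta$ on these levels. For small $\delta$ this contradicts (17).

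*Step 3: an estimate of the second derivatives.* Fix $\eta\in C^\infty[0,1]$ with compact support in $D$. From now on the constants may depend on compact subsets of $D$, but not on $k$. We omit the index $k$ in this step and the next.

By Steps 1 and 2, (7), (v) and a partition of unity, there are vector fields $X$, bounded in $C^2$, with $|X|\le1$ and $X\cdot\nu\ge2c_1>0$ on the support of $\eta(u)$. In the oval case we take $X=\mathbf n$ near $\partial\Omega$. Put

$$X_\pm=X\pm c_1X^\perp,\qquad v_\pm=-X_\pm\cdot\nabla u .$$

Then $v_\pm$ are comparable to $q$. As $X_+$ and $X_-$ are uniformly independent,

$$|D^2u|/q\le C\big(1+|\nabla\log v_+|+|\nabla\log v_-|\big).$$

Differentiating the equation gives

$$|\nabla\log v_\pm|^2=-\Delta\log v_\pm-F'(u)+O\big(1+|D^2u|/q\big).$$

We multiply by $\eta(u)^2$ and integrate. For large $k$, $bT=\bar S+\varepsilon F'$ on the support of $\eta$. Also $F(0)=0$, and $F\bar S'\le C_0|F|\bar S$ by (H1). So the coarea formula and (11) give

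$$-b\int\eta(u)^2F'(u)\,dx=\int F\,(\eta^2\bar S)'\,dt-\varepsilon\int\eta^2F'^2dt\le C-\varepsilon\int\eta^2F'^2dt .$$

The term with $\Delta\log v_\pm$ is integrated by parts. A boundary term occurs only in the oval case. There (1) and $F(0)=0$ give

$$\partial_\nu\log v_\pm=-\theta_\tau\pm c_1\,\partial_\tau\log q+O(1),$$

whose integral over $\partial\Omega$ is bounded. Absorbing the remaining terms by Young's inequality, we obtain

$$\int\eta(u)^2\,\frac{|D^2u|^2}{q^2}\,dx+\varepsilon\int_0^1\eta^2F'^2\,dt\le C.\tag{18}$$

*Step 4: a lower bound for $q$.* By (17), the limit function is not constant on any disc in $\Omega$. So on each fixed disc $q\ge c$ on a set of measure at least $c$. With (18) and Poincaré's inequality, this bounds $\log q$ in $H^1$ locally on the levels of $D$. By Trudinger's inequality every power $q^{-j}$ is locally bounded in $L^2$.

The divergence theorem for $\eta(u)q^{-j}X$ on $\{u>t\}$ now gives

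$$\oint_{\Gamma_t}q^{-j}d\ell\le C_j,\tag{19}$$

locally uniformly in $t\in D$. Applied to $X$ on $\{u>t\}\cap B_r$, it shows that $\Gamma_t\cap B_r$ has length at most $Cr$.

By the coarea formula and (18), $\int\eta^2F^2A\,dt\le C$. As $A\ge c$, $F$ is bounded in $L^2_{loc}(D)$. On a small disc $B_r$ the oscillation of $u$ is at most $Cr$. Using (19) with $j=4$, we get

$$\int_{B_r}|\Delta u|\,dx\le C\,r^{1/2}\,r^{3/4}=Cr^{5/4}.$$

The first and second derivatives of Green's function are $O(|x-y|^{-1})$ and $O(|x-y|^{-2})$. After multiplying $u$ by a cutoff function, we conclude that $\nabla u$ is locally bounded in $C^{1/4}$, up to the boundary in the oval case.

If $q=\delta$ is small at a point of $\Gamma_t$, then $q\le C\delta$ on an arc of length $\delta^4$. So (19) with $j=5$ gives $\delta\ge c$.

*Step 5: the limit is a smooth solution below the top level.* By Step 4, $u_k\to u$ locally in $C^1$ on $u^{-1}(D)$, and $\nabla u\ne0$ there. Hence the level sets of $u$ are Jordan curves, and $T_k\to T$, $A_k\to A$ locally uniformly in $D$.

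Along a subsequence $p_k\to p$ locally uniformly, and $F_k\to F=p'$ weakly in $L^2_{loc}(D)$. The coarea formula gives $-\Delta u=p'(u)$. By (9) and (18), $\bar S_k\to T$ in $L^2_{loc}(D)$. Since $T$ is continuous, (H3) forces $p(t)\in J$, and $T=S(t,p)$ on $D$.

By Stokes' formula,

$$Q_k(t)-Q_k(t')=\int_{\{t<u_k<t'\}}\det(\nabla q_k^{-2},\nabla\theta_k)\,dx.\tag{20}$$

By (18), the $Q_k$ are thus locally bounded in $L^1$ and in variation, hence locally bounded. The identity $T'=FA-2Q$ passes to the limit with a locally bounded $Q$. Comparing it with $T'=S_t+S_pF$, we find

$$F=\frac{S_t+2Q}{A-S_p},\qquad A-S_p>0 .\tag{21}$$

So $F$ is locally bounded and $u\in W^{2,r}_{loc}$ for all $r<\infty$.

Formula (20) and the identity $T'=-\oint q^{-3}\Delta u\,d\ell-2Q$ hold for any smooth function with closed regular level curves. By smoothing, they hold for $u$. Thus $Q$ is Hölder continuous. By (21) so is $F$, and $u\in C^{2,\alpha}$.

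If $u\in C^{j,\alpha}$ with $j\ge2$, then $A\in C^{j-1,\alpha}$, and by (20)

$$Q'=-\oint q^{-1}\det(\nabla q^{-2},\nabla\theta)\,d\ell\in C^{j-2,\alpha}.$$

By (21), $F\in C^{j-1,\alpha}$, so $u\in C^{j+1,\alpha}$. Hence $u$ is smooth on $u^{-1}(D)$ and $p$ is smooth on $D$. (For an earlier bootstrap argument for Grad's equations see [14].)

*Step 6: the top level is a point.* The set $K=\{u=1\}$ has measure zero by (17). It is connected, being the decreasing intersection of the closed topological discs $\{u\ge t\}$.

Every $x_0\in K\setminus\{x_*\}$ is a fold, since otherwise (7) would give $u=1$ on a sector with vertex $x_0$. By Lemma 2, $W$ attains its minimum over $\Omega$ at each such point. So, whether or not $K=\{x_*\}$, the continuous function $W$ equals a constant $a$ on $K$. With $g=G(1-)$,

$$q^2=2\big(G(u)-W\big)\to2(g-a)\qquad\text{uniformly as }u\uparrow1 .$$

Suppose $g>a$. Following the gradient lines up to $K$, we get

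$$1-u\ge c\operatorname{dist}(x,K)\quad\text{near }K.\tag{22}$$

If $K$ were a point, then $V(t)\le C(1-t)^2$, contrary to (17). So $K$ has diameter $d>0$, and $W\ge a$ in $\Omega$.

Property (5) passes to the limit by bounded convergence. Hence there is a convex $\Phi\in C^{1,1}(\Omega)$ with

$$D^2\Phi=(W-a)\,\mathrm{Id}+\nabla u\otimes\nabla u,\qquad\Delta\Phi=2\big(G(u)-a\big)\quad\text{a.e.}$$

The oscillation of $\nabla\Phi$ on $\Gamma_t$ is at most $L(t)\max_{\Gamma_t}(W-a)$, which tends to $0$ as $t\to1$ by Lemma 1(b). As $K$ has no interior, $\nabla\Phi$ is constant on $K$. Subtracting an affine function, we may assume by convexity that $\Phi\ge0$ and that $\Phi=0$ on the convex hull of $K$.

Choose coordinates in which $(0,0)$ and $(-d,0)$ belong to $K$. Then $\Phi(x_1,0)=0$ for $-d\le x_1\le0$. For small $x_1>0$ the point $(x_1,0)$ is at distance $x_1$ from $K$. By (22),

$$\Phi_1(x_1,0)\ge\int_0^{x_1}u_1(y,0)^2\,dy\ge\frac{(1-u(x_1,0))^2}{x_1}\ge c\,x_1 .$$

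As $r\to0$, a subsequence of $\Phi(rx)/r^2$ converges locally uniformly to a function on $\mathbb R^2$ with bounded Hessian and constant Laplacian. This is a quadratic polynomial. It vanishes on the negative $x_1$-axis and is positive on the positive one, which is impossible.

Therefore $g=a$, so $q\to0$ as $u\to1$. Then $L(t)\le T(t)\max_{\Gamma_t}q\to0$. Hence $K=\{x_*\}$ and $u\in C^1(\Omega)$.

Finally, (11) and (12) give $p'\in L^1(0,1)$ and $p'(u)\in L^1(\Omega)$. Since $\nabla u$ is bounded, the equation holds in distributions across $x_*$. ∎

## 6. – Examples.

**EXAMPLE 1.** Let $\mu_1,\dots,\mu_n$ be smooth positive functions on $[0,1]$, and let $\gamma_j>0$ with $\gamma_1\ge1$. Consider the adiabatic law

$$p=\Pi(t,T)=\sum_j\mu_j(t)\,T^{-\gamma_j}.$$

Take $J=(0,\infty)$, and let $S(t,\cdot)$ be the inverse of $\Pi(t,\cdot)$. It decreases from $\infty$ to $0$, which gives (H2). From $|\Pi_t|\le C\Pi\le CT|\Pi_T|$ we get (H1). The inequality $S\ge(\mu_1/p)^{1/\gamma_1}$ gives (H3).

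For $n=1$ we have $|u^{*\prime}(V(t))|=1/T(t)$, and $-\Delta u=p'(u)$ is equation (G). So (G), with $u|_{\partial\Omega}=0$ and $\max u=1$, has a solution with the properties of Theorem 1 in every bounded convex plane domain, for every smooth $\mu>0$ and every $\gamma\ge1$.

This includes the physical value $\gamma=5/3$ and the model equation $-\Delta u=u^{*\prime\prime}$. A second term with $\gamma_2=2$ accounts for a longitudinal magnetic field of conserved flux.

**EXAMPLE 2.** Let $T_0$ be smooth and positive on $[0,1]$, with integral $|\Omega|$. The hypotheses hold for $J=\mathbb R$ and $S=T_0(t)$. We obtain a solution of $-\Delta u=p'(u)$ with

$$|\{u>t\}|=\int_t^1T_0 .$$

By (5), $\nabla^\perp u$ is a steady Euler flow with pressure $W$. It is continuous in $\Omega$ and smooth off its only stagnation point.

In particular, let $u_0$ be a smooth nested function on an oval, with maximum $1$. By the Morse lemma its function $T_0$ is smooth and positive on $[0,1]$. Matching the action-angle variables of $u$ and $u_0$ gives $u=u_0\circ\Psi$, where $\Psi$ is an area-preserving homeomorphism of $\bar\Omega$, smooth off $x_*$.

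Thus every smooth magnetic field on an oval with a nested flux function can be carried to an equilibrium by such a rearrangement, without reconnection and without current sheets. For this configuration, and up to smoothness at the axis, this answers the question of existence of an equilibrium that arises in magnetic relaxation [1, Ch. III].
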